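# Does Federated Learning with Batch Normalization Need a Drift Lemma?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains one model on data that remain spread over many clients. When the model contains batch normalization (BN) and the data are non-i.i.d., the clients normalize with different statistics, and their gradients become biased. Wang, Shi and Chang quantified this effect with a non-convex convergence bound for `FedAvg`, proved through three lemmas. In this paper, we derive their theorem from three short inequalities. We measure the BN bias and the effect of local training together, by one unsquared average error, and observe that this error bounds itself. No drift lemma or recursion over local steps is needed. The proof is self-contained, covers every parameter choice of the original theorem, and gives a stronger bound.

## 1 Introduction

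In `FedAvg` [1], each client takes several gradient steps on its own data, after which a server averages the resulting models. For a network with BN [2], the server's update departs from a centralized gradient step for two reasons. The clients move away from their common starting point, which is known as client drift. They also normalize with local statistics, so even their first gradients are biased.

Wang, Shi and Chang [3, Theorem 1] bounded both effects. With $N$ clients and $T$ steps per client, the average squared gradient norm is at most $O((TN)^{-1/2})$ plus a term caused by BN that does not decay. Their proof follows the two effects separately and in squared norm. We show that most of this work disappears if the effects are kept together and the error is squared only at the end.

### 1.1 Related Works

Firstly, it is standard to regard one iteration of `FedAvg` as a biased gradient step; see [4, 5] and the overview in [6, Section 3.1]. Descent with inexact gradients is classical [7], and our last inequality, (11), is the noiseless form of the descent argument of Ajalloeian and Stich [8]. Their results take a bound on the bias as a hypothesis. For `FedAvg`, the work lies in establishing that bound.

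Secondly, the bias is usually controlled by a lemma on squared client drift. This is the route of [3, Lemma 3], and it persists in recent analyses such as [9, Lemma 6], which also treats stochastic gradients and client sampling. In [3], and earlier in Khaled, Mishchenko and Richtárik [10], a sum of squared distances appears on both sides of an inequality and is solved for. We borrow this self-bounding device and apply it to a different quantity.

Furthermore, unsquared estimates have precedents. S. Wang et al. [11] use a weighted mean of unsquared gradient differences to compare `FedAvg` with a centralized trajectory on convex problems. Irshaid, Varam and AlHajri [12] bound the relative error of a local update on non-convex problems. Both track growth over the local steps, through factors of the form $(1+\gamma L)^t$.

We know of no other proof of the theorem of [3]. The shortest one we can assemble from these works has three stages: bound the drift, convert that bound into a bound on the bias including BN, and apply descent. Our proof removes the first stage and bounds the bias directly.

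### 1.2 Contributions

1. **A proof without a drift lemma:** We compare each gradient that a client computes with that client's share of the centralized gradient. The mean distance between them satisfies the linear inequality (9). Convexity of the square and one descent step then finish the argument.

2. **A stronger bound:** The four constants $(24,2,2,6)$ of [3] improve to $(12,\tfrac34,0,6)$, and the result extends to a range of learning rates.

3. **The role of global smoothness:** The proof in [3] applies its smoothness assumption to the global cost as well as the local costs, and so does ours. We show that this use cannot simply be omitted. We also show that it is unnecessary when the BN deviation is bounded at every model.

**Synopsis:** Section 2 fixes the model, and Section 3 states the theorem. Section 4 discusses smoothness, and Section 5 concludes. Appendix A contains the complete proof of the theorem and does not depend on Section 4.

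## 2 Federated Learning with BN Layers

### 2.1 Batch Normalization

Client $i\in[N]=\{1,\dots,N\}$ holds a part $\mathcal D_i$ of the dataset $\mathcal D$ and has weight $p_i=|\mathcal D_i|/|\mathcal D|$, so that $\sum_i p_i=1$. A BN layer standardizes its input using a mean and a variance computed over a dataset. The gradient with respect to the trainable parameters $w$ therefore involves these statistics, $\mathcal S$, and the derivatives of the cost with respect to them, $\Delta\mathcal S$.

Once the dataset is fixed, both are determined by $w$. We can thus shorten the notation of [3] as follows.

- $F(w)=F(w;\mathcal S_{\mathcal D},\Delta\mathcal S_{\mathcal D})$ is the global cost under global statistics.
- $f_i(w)=F_i(w;\mathcal S_{\mathcal D_i},\Delta\mathcal S_{\mathcal D_i})$ is the cost of client $i$ under its own statistics.
- $h_i(w)=\nabla_wF_i(w;\mathcal S_{\mathcal D},\Delta\mathcal S_{\mathcal D})$ is the share of client $i$ in the centralized gradient.

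The costs are differentiable. Grouping the samples of the centralized gradient by client gives, as in the model of [3, Section 3.1],

$$
\sum_{i=1}^N p_i\,h_i(w)=\nabla F(w). \tag{1}
$$

We use no other feature of BN. In general, $\nabla f_i\ne h_i$ and $\sum_i p_if_i\neq F$.

### 2.2 The `FedAvg` Algorithm

Fix a learning rate $\gamma>0$ and a number $E\ge1$ of local steps. Iteration $r\in[R]$ has two phases.

(i) **Local training.** Each client starts from $w_i^{r,0}=\bar w_{r-1}$ and computes

$$
w_i^{r,t}=w_i^{r,t-1}-\gamma\nabla f_i(w_i^{r,t-1}),\qquad t\in[E]. \tag{2}
$$

(ii) **Averaging.** The server sets

$$
\bar w_r=\sum_{i=1}^N p_i\,w_i^{r,E}. \tag{3}
$$

Each client takes $T=RE$ steps in total. As in the theorem of [3], all clients participate and use full gradients. The running BN statistics serve only for inference and do not enter (2) or (3).

## 3 How Much Does BN Bias FL?

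### 3.1 Gradient Deviation and Other Assumptions

We keep the assumptions of [3] and their numbering. The constants satisfy $B_i,V_i\ge0$ and $L>0$.

**Assumption 1.** For all $i\in[N]$ and $r\in[R]$, $\ \|\nabla f_i(\bar w_{r-1})-h_i(\bar w_{r-1})\|\le B_i$.

**Assumption 2.** For all $w$, $\ F(w)\ge\underline F>-\infty$.

**Assumption 3.** Each $\nabla f_i$ is $L$-Lipschitz, and for all $w,w'$,

$$
F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2. \tag{4}
$$

**Assumption 4.** For all $i$ and $w$, $\ \|h_i(w)-\nabla F(w)\|\le V_i$.

In [3], Assumption 3 is worded for the local costs, and (4) is invoked under its name in the first display of the proof. We have written out both uses. Section 4 examines what happens without (4).

### 3.2 Convergence of `FedAvg` with BN

Write

$$
a=\gamma EL,\qquad B=\sum_{i=1}^N p_iB_i,\qquad V=\sum_{i=1}^N p_iV_i .
$$

**Theorem 1.** *Under Assumptions 1–4, if $a\le\frac14$, then*

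$$
\frac1R\sum_{r=1}^R\|\nabla F(\bar w_{r-1})\|^2\le\frac{3\,(F(\bar w_0)-\underline F)}{\gamma T}+4(B+aV)^2. \tag{5}
$$

*In particular, if $T\ge N^3$, $\gamma=N^{1/2}/(4LT^{1/2})$ and $E\le T^{1/4}/N^{3/4}$, then*

$$
\begin{aligned}
\frac1R\sum_{r=1}^R\|\nabla F(\bar w_{r-1})\|^2\le{}&\frac{24L}{\sqrt{TN}}\big(F(\bar w_0)-\underline F\big)+\frac{2}{\sqrt{TN}}\sum_{i=1}^N p_iV_i^2\\
&+\frac{2}{\sqrt{TN}}\sum_{i=1}^N p_iB_i^2+6\sum_{i=1}^N p_iB_i^2 .
\end{aligned}\tag{6}
$$

*Proof:* This is given in Appendix A.

Inequality (6) is exactly [3, Theorem 1]. The bound (5) is stronger in two respects.

- It yields (6) with the constants $(12,\frac34,0,6)$ in place of $(24,2,2,6)$.
- It involves only the weighted means of the $B_i$ and $V_i$. For example, if one client alone has a nonzero deviation, the non-decaying term is of order $p_i^2B_i^2$ rather than $p_iB_i^2$.

## 4 Relation between Local and Global Smoothness

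Without BN, we have $F=\sum_ip_if_i$, and (4) follows from the smoothness of the $f_i$. With BN, this identity can fail, so we ask what remains of (6) when (4) is removed.

### 4.1 Deviation Bounded Only at the Iterates

**Property 1.** *If (4) is removed, then (1) and the remaining assumptions do not imply (6), for any admissible $N$, $T$ and $E$.*

*Proof:* Put $\eta=\gamma E$. On the real line, take $\bar w_0=0$ and

$$
f_i(w)=-w,\qquad F(w)=-\frac{\eta}{2\pi}\sin\frac{2\pi w}{\eta},\qquad h_i=F'. \tag{7}
$$

Then $\bar w_r=r\eta$ and $F'(\bar w_r)=-1=f_i'(\bar w_r)$. The remaining assumptions hold with $B_i=V_i=0$ and $\underline F=-\eta/(2\pi)$. The left side of (6) equals $1$. Since $24L/\sqrt{TN}=6/(\eta R)$, the right side equals $3/(\pi R)<1$. ∎

This example concerns the listed hypotheses, and we do not claim that it comes from a BN network. It shows that any proof based on them needs some control of $F$ between consecutive iterates.

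### 4.2 Deviation Bounded Everywhere

That control can also come from Assumption 1.

**Property 2.** *If (4) is removed but $\|\nabla f_i(w)-h_i(w)\|\le B_i$ holds for all $i$ and $w$, then (6) remains true for the same parameters.*

The proof, in Appendix B, reuses the inequalities of Appendix A.

## 5 Conclusion

We have proved the convergence theorem of Wang, Shi and Chang, with smaller constants, without a separate estimate of client drift. Their argument uses three lemmas, and it invokes the BN deviation bound and the Lipschitz continuity of the local gradients twice each. Ours invokes each once, in the same line. That line gives a linear inequality for the mean gradient error, which is all the descent step requires.

## Appendix

## A Proof of Theorem 1

### A.1 Proof of the Bound (5)

Fix an iteration $r$, and put

$$
x=\bar w_{r-1},\qquad g=\nabla F(x),\qquad h_i=h_i(x),\qquad g_{i,t}=\nabla f_i(w_i^{r,t-1}).
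$$

Let $\operatorname{avg}z_{i,t}=\frac1E\sum_{i=1}^N\sum_{t=1}^Ep_iz_{i,t}$ denote the average over clients and local steps. Define the mean direction and the mean error by

$$
d=\operatorname{avg}g_{i,t},\qquad \delta=\operatorname{avg}\|g_{i,t}-h_i\|. \tag{8}
$$

By (2) and (3), $\bar w_r=x-\gamma E\,d$. By (1) and the triangle inequality, $\|d-g\|\le\delta$.

**The error bounds itself.** Every iterate of client $i$ lies within the path length $\gamma\sum_{s=1}^E\|g_{i,s}\|$ of $x$. Assumptions 1 and 3 therefore give $\|g_{i,t}-h_i\|\le B_i+\gamma L\sum_{s=1}^E\|g_{i,s}\|$. Averaging this, and then using $\|h_i\|\le V_i+\|g\|$ from Assumption 4, we get

$$
\delta\le B+a\operatorname{avg}\|g_{i,t}\|\le B+a\big(\delta+V+\|g\|\big). \tag{9}
$$

**Squaring.** Let $K=B+aV$. Since $a\le\frac14$, (9) gives $\delta\le\frac14\delta+\frac14\|g\|+\frac12(2K)$. The right side is a convex combination, so $\delta^2\le\frac14\delta^2+\frac14\|g\|^2+2K^2$. Equivalently,

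$$
\|g\|^2\le\tfrac32\big(\|g\|^2-\delta^2\big)+4K^2. \tag{10}
$$

**Descent.** By (4) and $a\le1$,

$$
\frac{F(\bar w_{r-1})-F(\bar w_r)}{\gamma E}\ge\langle g,d\rangle-\tfrac12\|d\|^2=\tfrac12\big(\|g\|^2-\|d-g\|^2\big)\ge\tfrac12\big(\|g\|^2-\delta^2\big). \tag{11}
$$

Thus $\|g\|^2$ is at most three times the left side of (11), plus $4K^2$. Average over $r\in[R]$. The values of $F$ telescope, and $F(\bar w_R)\ge\underline F$ gives (5). ∎

### A.2 Proof of the Bound (6)

The stated parameters give $\gamma T=\sqrt{TN}/(4L)$ and $a\le\frac14(TN)^{-1/4}\le\frac14$. Hence (5) applies, and its first term equals $12L(F(\bar w_0)-\underline F)/\sqrt{TN}$. Its second term satisfies

$$
4(B+aV)^2=6B^2+12a^2V^2-2(B-2aV)^2\le6\sum_{i=1}^Np_iB_i^2+\frac{3}{4\sqrt{TN}}\sum_{i=1}^Np_iV_i^2
$$

by Jensen's inequality. This proves (6) with the constants $(12,\frac34,0,6)$. ∎

## B Proof of Property 2

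Keep the notation of Appendix A, and set

$$
f=\sum_ip_if_i,\qquad u=\nabla f(x),\qquad U=\sum_ip_i\|\nabla f_i(x)-u\|.
$$

The derivation of (9) and (10) did not use (4). Repeat it with $\nabla f_i(x)$, $u$, $0$ and $U$ in place of $h_i$, $g$, $B$ and $V$. The new mean error is at least $\|d-u\|$, so

$$
\|u\|^2\le\tfrac32\big(\|u\|^2-\|d-u\|^2\big)+4a^2U^2=3\big(\langle u,d\rangle-\tfrac12\|d\|^2\big)+4a^2U^2. \tag{12}
$$

By (1) and the hypothesis, $\|\nabla F-\nabla f\|\le B$ everywhere, so $F-f$ is $B$-Lipschitz. Since $\nabla f$ is $L$-Lipschitz and $a\le\frac14$,

$$
\frac{F(\bar w_{r-1})-F(\bar w_r)}{\gamma E}\ge\langle u,d\rangle-\tfrac18\|d\|^2-B\|d\|\ge\langle u,d\rangle-\tfrac12\|d\|^2-\tfrac23B^2, \tag{13}
$$

where the last step uses $\frac38(\|d\|-\frac43B)^2\ge0$. Combining (12) and (13) with $\|g\|^2\le2\|u\|^2+2B^2$ yields

$$
\|g\|^2\le\frac{6\,(F(\bar w_{r-1})-F(\bar w_r))}{\gamma E}+6B^2+8a^2U^2. \tag{14}
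$$

The weighted mean $u$ minimizes the weighted sum of squared distances to the vectors $\nabla f_i(x)$. Together with Jensen's inequality and Assumptions 1 and 4, this gives

$$
U^2\le\sum_ip_i\|\nabla f_i(x)-u\|^2\le\sum_ip_i\|\nabla f_i(x)-g\|^2\le2\sum_ip_i(B_i^2+V_i^2).
$$

Insert this into (14) and average over $r$. Since $6/(\gamma T)=24L/\sqrt{TN}$, $\ 16a^2\le1/\sqrt{TN}$ and $B^2\le\sum_ip_iB_i^2$, we obtain (6). ∎
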